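# Parametric Transportation Under the Quadrangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many times a minimum cost transportation can change when the costs are affine functions of one parameter, the cost array always obeys the quadrangle (Monge) inequality, and supply exceeds demand. For $n$ sinks, $m$ sources and $N=n+m$, we show that the worst case is $N^{\Theta(\log N)}$. The upper bound holds for arbitrary real supplies and demands. The lower bound holds for fixed points on a line, where the cost is the distance plus a price charged by the source and only the prices vary. It uses integer supplies and demands of $O(\log^2 N)$ bits.

Next, we show that if the array is also bitonic for every value of the parameter, then the worst case drops to $\Theta(N^3)$, and to exactly $n(m-n)$ for matching.

## 1 Introduction

Consider $n$ sinks with demands $d_i>0$ and $m$ sources with supplies $s_j>0$, where $D=\sum_i d_i\le\sum_j s_j$. Let $N=n+m$. A *transportation* meets every demand and exceeds no supply. *Matching* is the case in which all the supplies and demands are one.

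Suppose that the cost $a[i,j]$ of sending a unit from source $j$ to sink $i$ is an affine function of a parameter $t$ that ranges over a compact interval. The minimum cost $f(t)$ is then concave and piecewise linear. Its *breakpoints* are the values of $t$ at which the optimal transportation has to change.

The cost array is *Monge* if, for all $i<i'$ and $j<j'$,
$$a[i,j]+a[i',j']\le a[i,j']+a[i',j].$$
It is *bitonic* if each row is first non-increasing and then non-decreasing. Hoffman [Hof63] proved that the northwest corner rule is optimal for a Monge array when supply equals demand. This rule never reads the costs, so in that case there are no breakpoints.

Aggarwal, Bar-Noy, Khuller, Kravets and Schieber [ABKKS95] allowed excess supply, and gave fast algorithms for points on a line or a circle and for bitonic Monge arrays. Their optimum does depend on the costs, because one must choose which supply to leave unused. We ask how often this choice can change, and whether bitonicity affects the answer. We know of no earlier treatment of this question.

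Much is known about other parametric problems. Minimum cost flows in general networks can have exponentially many breakpoints [Zad73, Ruh88]. For shortest paths on $N$ nodes the answer is $N^{\Theta(\log N)}$. The upper bound is due to Gusfield [Gus80] and the lower bound to Carstensen [Car83]. (See also [MS01], and [GR19] for planar graphs.) On graphs of bounded treewidth, a broad class of uncapacitated problems has only polynomially many breakpoints [FS94].

Closer to our setting, Rote [Rot10] showed that the least-squares matching of $n$ points into $m$ points changes at most $n(m-n)$ times as one set is translated along a line. Buklei [Buk26] studied the changes of a balanced matching on a line as the exponent of a concave cost varies.

We prove three results.

First, we place the sinks and sources on a line and let each source charge a price that varies linearly. We show that a single source can be switched on and off $N^{\Omega(\log N)}$ times (Theorem 4). This is a flow problem on a path with one extra node, so superpolynomial behavior occurs already in outerplanar networks. In inventory terms, it is capacitated lot sizing with backlogging and linear costs. The supplies must be large for this to happen (Lemma 5).

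Next, we prove that a family of Monge arrays has at most $N^{O(\log N)}$ breakpoints (Theorem 8). Gusfield's theorem alone does not give this, since the natural dynamic program has a state for every possible cumulative shipment. As an application, we obtain the tight bound $N^{\Theta(\log N)}$ for the weighted version of Rote's problem with collinear sinks in three dimensions (Corollary 10).

Finally, we consider families that remain bitonic Monge. Here the worst case is $\Theta(N^3)$ for transportation and $n(m-n)$ for matching (Theorems 13 and 14). Thus the bitonicity assumption of [ABKKS95] separates polynomial from superpolynomial behavior.

Three problems remain open. (i) For matching in Monge families that are not bitonic, our bounds place the answer only between $n(m-n)$ and $N^{O(\log N)}$. (ii) We do not know whether the lower bound of Corollary 10 holds in the plane. (iii) We do not know whether our upper bound extends to all series-parallel networks.

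## 2 Transportation on a line with varying prices

In this section sink $i$ lies at $\xi_i\in\mathbb R$, source $j$ lies at $\eta_j\in\mathbb R$, and
$$a[i,j]=|\xi_i-\eta_j|+p_j+b_jt.$$
When the sinks and the sources are sorted, this array is Monge for every $t$.

As in the shortest path constructions of [Car83, MS01], we use three copies of a smaller instance to extract one more digit of $t$. Those constructions can give unrelated costs to different routes, whereas here the cost is convex in the flow along the line. We therefore store a digit as a large displacement of the flow. The displacement selects one linear piece of a convex function, and the slope of that piece reports the digit.

### 2.1 Linkages and rods

A *linkage* of *size* $q+1$ consists of real variables $z_0,\dots,z_q$, the constraints
$$\alpha_j\le z_j-z_{j-1}\le\beta_j\qquad(1\le j\le q),$$
and the cost
$$\sum_{j=0}^q\bigl(\gamma_j|z_j-c_j|+\pi_j(t)z_j\bigr).$$
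Here $\alpha_j\le\beta_j$ and $c_j$ are integers, called the *offsets*, $\gamma_j\ge0$, and $\pi_j$ is affine. We ignore cost terms that do not depend on the variables. We *join* two linkages by constraining the last variable of one to equal the first variable of the other. Their sizes add.

Let $\varphi_t(u,v)$ be the minimum cost subject to $z_0=u$ and $z_q=v$, or $+\infty$ if this is infeasible.

Fix integers $K\ge2$ and $L\ge1$, and let $T=2K^L$. For a function $F$, an interval $J$ and a number $\Lambda>0$, call a linkage an $(F,J,\Lambda)$-*rod* if for each $t\in\{0,\dots,T-1\}$ there is a constant $\kappa_t$ such that
$$\varphi_t(u,v)\ge\kappa_t+F(t)\,u+\Lambda|u-v|\quad\text{for all }u,v,$$
with equality when $u=v\in J$.

Translating all the variables of a rod translates $J$. Negating them negates $F$ and $J$. Multiplying the cost by a positive integer multiplies $F$ and $\Lambda$. Hence an $(F,[0,R],\Lambda)$-rod gives a $(\mu F,J,\Lambda)$-rod of the same size, for any integer $\mu\ne0$ and any interval $J$ of length $R$ with integer endpoints.

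### 2.2 Extracting the digits

**Lemma 1** *For $0\le\ell\le L$ and all positive integers $R$ and $\Lambda$, there is a $(t\bmod 2K^{L-\ell},\,[0,R],\,\Lambda)$-rod of size at most $2K3^\ell$ whose offsets have absolute value at most $2RK^\ell$.*

**Proof:** We use induction on $\ell$. For $\ell=0$, take one variable $z_0$ with cost $tz_0$.

For $\ell\ge1$, let
$$Q=2K^{L-\ell},\qquad E=t\bmod KQ,\qquad k=\lfloor E/Q\rfloor .$$
Then $0\le k<K$ and $E-kQ=t\bmod Q$. Set $M=2(\Lambda+KQ)$ and $\Lambda'=\Lambda+(M+1)KQ$.

We need two convex functions that do not depend on $t$. Let $h$ have domain $[0,(K-1)R]$ and slope $iQ-\frac12$ on $[(i-1)R,iR]$, for $1\le i<K$. Since $E$ is an integer, this slope is at most $E-\frac12$ for $i\le k$ and at least $E+\frac12$ for $i>k$. Therefore
$$h(r)-Er\ \ge\ h(kR)-EkR+\tfrac12|r-kR|. \tag{1}$$
Let $P(y)=Q\sum_{i=0}^{K-2}\max(0,-y-iR)$. Its slope on $[-kR,-kR+R]$ is $-kQ$. Hence
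$$P(y)\ \ge\ P(-kR)-kQ\,(y+kR), \tag{2}$$
with equality on that interval.

Let $J=[-(K-1)R,R]$. Join the following six parts in order. The three rods exist by the induction hypothesis.

1. A $((1-M)E,J,\Lambda')$-rod from $u$ to $u'$.
2. A linkage from $u'$ to $y$ with minimum cost $Mh(r)$, where $r=u'-y$.
3. A $(2ME,J,\Lambda')$-rod from $y$ to $y'$.
4. A linkage whose variables all equal $y'$, with cost $P(y')$.
5. A linkage from $y'$ to $v'$ with minimum cost $Mh(r')$, where $r'=v'-y'$.
6. A $(-ME,J,\Lambda')$-rod from $v'$ to $v$.

Part 5 has $K-1$ increments in $[0,R]$, the $i$th of which costs $M(iQ-\frac12)$ per unit. Part 2 is its mirror image. Part 4 has one variable for each term of $P$, since $\max(0,x)=(|x|+x)/2$.

Define
$$\Delta=|u-u'|+|y-y'|+|v-v'|,\qquad\Theta=|r-kR|+|r'-kR|.$$
Up to a constant that depends only on $t$, the three rods cost at least
$$(1-M)Eu+2MEy-MEv'+\Lambda'\Delta
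=Eu-ME\bigl(r+r'+(u-u')+(y'-y)\bigr)+\Lambda'\Delta .$$
Add parts 2 and 5, and use (1) and $0\le E<KQ$. Up to a constant, these five parts cost at least
$$Eu+\tfrac M2\Theta+(\Lambda'-MKQ)\Delta .$$
Next, $y'+kR=u+(u'-u)+(kR-r)+(y'-y)$. So by (2), part 4 costs at least $-kQu-KQ(\Delta+\Theta)$, up to a constant. By the choice of $M$ and $\Lambda'$, the total cost is at least
$$\kappa_t+(E-kQ)u+\Lambda(\Delta+\Theta).$$
Since $v-u=(v-v')+(r'-r)+(y'-y)+(u'-u)$, we have $|u-v|\le\Delta+\Theta$. This proves the inequality in the definition of a rod.

For $u\in[0,R]$, take $u'=v'=v=u$ and $y=y'=u-kR$. These values all lie in $J$, and every estimate above holds with equality when the inner variables are chosen optimally.

The size is at most $3K$ plus three times the previous size. Hence it is at most $3^\ell(1+3K/2)-3K/2\le 2K3^\ell$. The smaller rods are built for the interval $[0,KR]$, possibly negated, and translated by at most $KR$. Hence the offsets are bounded by $R(K+K^2+\dots+K^\ell)\le2RK^\ell$. ■

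Call a linkage *closed* if $c_0=c_q=0$ and we also require $z_0=z_q=0$.

**Lemma 2** *There is a feasible closed linkage with $q\le2K3^L+1$, offsets bounded by $T$, $\alpha_1=0$ and $\beta_1=1$, that has the following property. For $t\in\{0,\dots,T-1\}$, every optimal solution has $z_1=1$ if $t$ is even and $z_1=0$ if $t$ is odd.*

**Proof:** Take a $(t\bmod2,[0,1],1)$-rod from $u$ to $v$, and add $-u/2$ to its cost. At each end, attach a variable fixed at zero, with constraints that confine $u$ and $v$ to $[0,1]$. For a given $u=z_1$, the minimum cost is $\kappa_t+((t\bmod2)-\frac12)u$. ■

### 2.3 Placing the points

**Lemma 3** *For every feasible closed linkage with variables $z_0,\dots,z_q$, there is a transportation problem on a line with at most $3q$ points and the following property. For $t\in[0,T-1]$, every optimal transportation yields an optimal solution of the linkage. For each $j$ with $\beta_j>\alpha_j$, the quantity $z_j-z_{j-1}-\alpha_j$ is the amount shipped by a designated source of supply $\beta_j-\alpha_j$.*

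**Proof:** Place sites $1,\dots,q$ on a line, with distance $\gamma_j$ between sites $j$ and $j+1$. Let $e_j=\alpha_j+c_{j-1}-c_j$. At site $j$ put

- a sink of demand $1+\max(0,-e_j)$;
- a *cheap* source of supply $1+\max(0,e_j)$ and price $-\Gamma$; and
- if $\beta_j>\alpha_j$, a designated source of supply $\beta_j-\alpha_j$ and price $\sum_{l\ge j}\pi_l(t)$.

Suppose that the cheap sources are exhausted. Let $x_j$ be the shipment of the designated source at site $j$, or zero if there is none, and put $z_j=\sum_{l\le j}(\alpha_l+x_l)$. At sites $1,\dots,j$, shipments exceed demands by $z_j-c_j$. Thus total shipment equals total demand exactly when $z_q=0$.

The net flow from site $j$ to site $j+1$ is $z_j-c_j$, so the least total distance is $\sum_j\gamma_j|z_j-c_j|$. The prices contribute $\sum_j\pi_j(t)z_j$, up to a term independent of $z$. Hence the problem with exhausted cheap sources is the given linkage, and in particular it is feasible.

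The transportation polytope has finitely many vertices. Therefore, for large enough $\Gamma$ and all $t\in[0,T-1]$, every optimal vertex exhausts the cheap sources. The same then holds for every optimal transportation. ■

Adding a common constant makes all the prices positive on $[0,T-1]$ and does not affect the optimum. We may also move the points slightly to make them distinct. At each of the finitely many integer values of $t$, this can only shrink the set of optimal vertices.

**Theorem 4** *Let $N\ge81$, $L=\lfloor\log_9N\rfloor-1$ and $T=2\cdot3^{L^2}$. There is a transportation problem with at most $N$ distinct points on a line, affine prices, and integer supplies and demands of size $O(T)$, that has at least $T-1=N^{\Omega(\log N)}$ breakpoints. For $t\in\{0,\dots,T-1\}$, one fixed source is exhausted in every optimum when $t$ is even and is unused in every optimum when $t$ is odd.*

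**Proof:** Apply Lemmas 2 and 3 with $K=3^L$. There are at most $3(2\cdot9^L+1)\le9^{L+1}\le N$ points, and the first designated source ships $z_1$. If $f$ were affine on $[t,t+1]$ for an integer $0\le t<T-1$, then an optimum at $t+\frac12$ would be optimal at both $t$ and $t+1$, a contradiction. ■

In this construction $D=O(NT)$. The next lemma shows that, up to a factor of $O(N^2)$, the total demand cannot be smaller. Its proof is the exchange argument of [Rot10].

**Lemma 5** *Suppose that the supplies and demands are integers, and that the coefficient of $t$ in $a[i,j]$ is a number $b_j$ depending only on $j$. Then there are at most $(m-1)D$ breakpoints.*

**Proof:** Choose an integral optimum for each linear piece of $f$. Let $X$ and $X'$ be the optima before and after a breakpoint $t$. Decompose $X'-X$, without cancellation, into unit alternating cycles and unit alternating paths. Each path moves a unit of shipment from a source $j$ to a source $j'$.

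Each component can be added to $X$ or subtracted from $X'$, so it has cost zero at $t$. Since $X$ is optimal just before $t$, every path has $b_{j'}\le b_j$. Since the slope of $f$ drops, some path has $b_{j'}<b_j$.

Give each unit shipped by source $j$ the weight $|\{l:b_l<b_j\}|$. The total weight lies between $0$ and $(m-1)D$, and it drops by at least one at each breakpoint. ■

## 3 Transportation in Monge arrays

In this section the array is Monge for every $t$ in the parameter interval. The supplies and demands are arbitrary positive reals.

### 3.1 Preliminaries and notations

Let $D_i=d_1+\dots+d_i$ and $S_j=s_1+\dots+s_j$, with $D_0=S_0=0$. We say that $y\in[D_{i-1},D_i)$ lies in *row* $i$. For such $y$ and $1\le j<m$, define
$$w_j(y)=a[i,j]-a[i,j+1].$$
Add two artificial rows by setting $w_j(y)=-H$ for $y<0$ and $w_j(y)=H$ for $y\ge D$. Here $H$ is a constant that exceeds all the other values of $|w_j|$, for all $j$ and $t$. The Monge property says that each $w_j$ is non-decreasing. Thus $g_j(Y)=\int_0^Yw_j(y)\,dy$ is convex in $Y$ and affine in $t$.

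Let $Y_j$ be the total amount shipped by sources $1,\dots,j$. Once these amounts are fixed, Hoffman's theorem [Hof63] says that it is optimal for source $j$ to serve the portion $[Y_{j-1},Y_j)$ of the demand. The resulting cost telescopes. After dropping the affine term $\sum_id_ia[i,m]$, the problem becomes
$$\min\ \sum_{j=1}^{m-1}g_j(Y_j)\quad\text{subject to}\quad Y_0=0,\quad Y_m=D,\quad 0\le Y_j-Y_{j-1}\le s_j. \tag{3}$$
By linear programming duality, every optimal $Y$ has multipliers $\rho_1,\dots,\rho_m$ such that
$$\rho_{j+1}-\rho_j\in\partial g_j(Y_j),\qquad
Y_j-Y_{j-1}=\begin{cases}s_j&\text{if }\rho_j>0,\\0&\text{if }\rho_j<0.\end{cases} \tag{4}$$

### 3.2 Counting itineraries

Conditions (4) suggest the following $2m-1$ *steps*, which act on a *state* $(y,\rho)\in\mathbb R^2$.

**Step $2j-1$:** If $\rho\ge0$, add $s_j$ to $y$. The *label* of the step records whether $\rho\ge0$.

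**Step $2j$:** Add $w_j(y)$ to $\rho$. The label is the row of $y$.

A *window* is a set of consecutive steps. A value of $t$ and an initial state determine a *run* through the window. The sequence of labels of a run is its *itinerary*. An itinerary is *alive* at $t$ if some initial state produces it.

We use three properties.

(a) Each step is injective, since it changes one coordinate by a function of the other.

(b) If two states satisfy $y\le y'$ and $\rho\le\rho'$, then a step decreases neither $y'-y$ nor $\rho'-\rho$. This uses the Monge property.

(c) Given the itinerary, every state of the run is the initial state plus a vector whose first coordinate is constant and whose second coordinate is affine in $t$.

By (c), the triples $(y,\rho,t)$ that produce a given itinerary are defined by bounds on $y$ and linear inequalities in $(\rho,t)$. This set is convex, so each itinerary is alive during an interval of values of $t$. For fixed $t$, the set is a rectangle whose lower bounds are weak inequalities.

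**Lemma 6** *For any window and any $t$, at most $N^3$ itineraries are alive.*

**Proof:** Choose $G$ so large that every live itinerary is produced by an initial state with $y,\rho\ge-G$. For each live itinerary take the least such state, which is the lower left corner of a rectangle. One lower bound on each coordinate is tight there. Hence the run from this state satisfies one condition of each of the following kinds:

- initially $y=-G$, or some step $2j$ is entered with $y=D_i$ for some $0\le i\le n$;
- initially $\rho=-G$, or some step $2j-1$ is entered with $\rho=0$.

There are at most $(1+(m-1)(n+1))(m+1)\le N^3$ pairs of conditions. We claim that each pair is satisfied by at most one run.

Suppose that two runs satisfy the same pair. At the moment of the earlier condition their states agree in one coordinate, so they are comparable. If they differed in the other coordinate, then by (b) they would still differ in it at the moment of the later condition, a contradiction. So the two states coincide, and by (a) the runs are the same. ■

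**Lemma 7** *Let $r=\lceil\log_22m\rceil$. For any window, at most $Z=(2N^3)^{r+1}$ itineraries are ever alive.*

**Proof:** A single step has at most $n+2\le N^3$ labels. Split a longer window into two halves, and suppose that these have $Z_1$ and $Z_2$ itineraries in all. An itinerary of the whole window is a pair of itineraries of the halves that are alive together.

Choose one witnessing value of $t$ for each such pair, and restrict all the lifetimes to this finite set. If two lifetimes intersect, then one of them contains the first point of the other. By Lemma 6, there are therefore at most $N^3(Z_1+Z_2)$ pairs. The lemma follows after $r$ halvings. ■

### 3.3 The upper bound

**Theorem 8** *If the cost array is affine in $t$ and Monge throughout the parameter interval, then $f$ has at most $N^{O(\log N)}$ breakpoints, whatever the supplies and demands.*

**Proof:** Call $t$ *generic* if no sum $\sum_{l=c}^{c'-1}w_l(y_l)$ vanishes, where $c<c'$ and all $y_l\in[0,D)$. There are finitely many such sums.

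Adding small constants to the columns preserves the Monge property, and for suitable constants none of these sums vanishes identically. A sufficiently small change does not reduce the number of breakpoints, because $f$ remains non-affine on each of a family of disjoint intervals around them. So we may assume that all but finitely many $t$ are generic.

Let $Y$ be optimal at a generic $t$, with multipliers $\rho$. Call $j$ a *pin* if $Y_j\in\{D_0,\dots,D_n\}$. Both $0$ and $m$ are pins. For consecutive pins $j<j'$, call $(Y_j,\dots,Y_{j'})$ a *block*.

For $j<l<j'$, the function $g_l$ is differentiable at $Y_l$, so $\rho_{l+1}=\rho_l+w_l(Y_l)$. By genericity, at most one of $\rho_{j+1},\dots,\rho_{j'}$ is zero. Let $c$ be its index, or let $c=j'$ if there is none.

By (4), the sources $j+1,\dots,c-1$ are exhausted or unused according to the run from $(Y_j,\rho_{j+1})$. Likewise, the sources $c+1,\dots,j'$ follow the run from $(Y_c,\rho_{c+1})$. The shipment of source $c$ is then determined by $Y_{j'}-Y_j$. By Lemma 7, over all generic $t$ there are at most $mZ^2$ blocks with given ends $(j,Y_j)$ and $(j',Y_{j'})$.

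Form a directed acyclic graph on the at most $N^2$ nodes $(j,D_i)$, with one arc for each of these blocks. Give the arc the cost $\sum_{l=j+1}^{j'}g_l(Y_l)$, where $g_m=0$. This cost is affine in $t$. Every path from $(0,0)$ to $(m,D)$ is a feasible solution of (3), and for generic $t$ some path is optimal. By continuity, the value of (3) is the shortest path length for all $t$.

We finish with Gusfield's doubling argument [Gus80]. Let $B_k$ be the largest number of linear pieces in the distance between two nodes, when paths may use at most $2^k$ arcs. Then $B_0\le mZ^2$. A sum or a minimum of concave piecewise linear functions has no more pieces than its terms have together. Minimizing over the middle node therefore gives $B_{k+1}\le2N^2B_k$. No path has more than $m$ arcs, so $f$ has at most $mZ^2(2N^2)^r=N^{O(\log N)}$ pieces. ■

### 3.4 Two applications

**Corollary 9** *For points on a line or a circle, with cost equal to the distance along the curve plus an affine price at the source, the worst-case number of breakpoints is $N^{\Theta(\log N)}$.*

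**Proof:** For the line, combine Theorems 4 and 8. The instance of Theorem 4 also fits in a short arc of a long circle.

On a circle, the shipments determine the flows between consecutive points up to a common additive constant. Some optimal choice of this constant makes one of the flows zero. Hence $f$ is the minimum of the value functions of the $N$ line problems obtained by cutting the circle. ■

Now let the sinks be collinear points of $\mathbb R^3$ that are translated together at constant velocity. Let the sources be fixed points of $\mathbb R^3$, and let the cost be the squared Euclidean distance. The $t^2$ term is the same in every entry of the array, and we drop it.

**Corollary 10** *With arbitrary supplies and demands, the worst-case number of breakpoints in this problem is $N^{\Theta(\log N)}$.*

**Proof:** Sorting the sources by their projections on the line of the sinks makes the array Monge for all $t$. This gives the upper bound.

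For the lower bound, we first realize the linkage of Lemma 2 on a line with squared distances and prices. Choose an integer $G$ larger than twice every $|\alpha_j|$, every $|c_j|$ and every feasible $|z_j|$. For $1\le j\le q$, put site $j$ at $j/2$. Give it a cheap source of supply $G+\alpha_j$ and, if $\beta_j>\alpha_j$, a designated source of supply $\beta_j-\alpha_j$. Put sink $j$ at $2(\gamma_1+\dots+\gamma_{j-1})$, and choose the demands so that $D_j=jG+c_j$.

When the cheap sources are exhausted, sites $1,\dots,j$ ship $Y_j=jG+z_j$, which lies in $(D_{j-1},D_{j+1})$. Apply (3) to the squared distances, with one column for each site. Then $w_j(y)$ is the position of the sink in the row of $y$, minus a constant. Its only jump in $(D_{j-1},D_{j+1})$ has height $2\gamma_j$ and occurs at $D_j$. So $g_j(Y_j)$ equals $\gamma_j|z_j-c_j|$ plus an affine function of $z_j$. As in Lemma 3, prices supply the required linear terms and force the cheap sources to be exhausted.

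Finally, move a source with position $\eta$ and price $p+bt$ to
$$\Bigl(\eta,\ -b/2,\ \sqrt{C+p-b^2/4}\Bigr),$$
where $C$ is a large common constant. Move a sink with position $\xi$ to $(\xi,t,0)$. Their squared distance is $(\xi-\eta)^2+p+bt+t^2+C$, as required. ■

## 4 Transportation in bitonic Monge arrays

We now assume that the array is bitonic Monge for every $t$ in the parameter interval, and we keep the notation of Section 3.1. We show that each unit of unused supply can be placed independently of the others. This is a version of the separating rows of [ABKKS95], and of the threshold decomposition used in isotonic regression [HQ03].

### 4.1 Separating the unused supply

**Lemma 11** *Dropping the constraints $Y_j\ge Y_{j-1}$ does not change the value of (3).*

**Proof:** Let $[\ell_j,r_j]\subseteq[0,D]$ be the set of minimizers of $g_j$. For $j<j'$ we have $\ell_j\le r_{j'}$. Otherwise some row would have $w_j<0<w_{j'}$, contrary to bitonicity. Hence $Y_j^*=\max_{l\le j}\ell_l$ is a non-decreasing sequence of minimizers. Put $Y_0^*=0$ and $Y_m^*=D$.

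Among the optima of the relaxed problem, choose $Y$ to minimize $\sum_j|Y_j-Y_j^*|$. Suppose that $Y_{j-1}>Y_j$. Then $Y_{j-1}>Y_{j-1}^*$ or $Y_j<Y_j^*$. In the first case lower $Y_{j-1}$ slightly, and in the second case raise $Y_j$ slightly. The remaining constraints still hold, the cost does not increase, and the distance to $Y^*$ decreases, a contradiction. ■

Let $W=S_m-D$ be the excess supply. For $0\le k<W$ and $1\le c\le m$, define
$$\psi_k(c)=\sum_{j<c}w_j(S_j-k).$$

**Lemma 12** *Up to an affine function of $t$,*
$$f(t)=\int_0^W\min_c\psi_k(c)\,dk .$$

**Proof:** Let $k_j=S_j-Y_j$. The relaxed constraints become $0=k_0\le k_1\le\dots\le k_m=W$, and
$$g_j(Y_j)=g_j(S_j-W)+\int_{k_j}^Ww_j(S_j-k)\,dk .$$
The first term is affine in $t$. The integrals sum to $\int_0^W\psi_k(c(k))\,dk$, where $c(k)=\min\{j:k_j>k\}$. Every non-decreasing function from $[0,W)$ to $\{1,\dots,m\}$ arises in this way, except at finitely many points.

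For $c<c'$, the difference $\psi_k(c')-\psi_k(c)$ is non-increasing in $k$. Hence the smallest minimizer of $\psi_k$ is non-decreasing in $k$, and all the minima can be attained at once. ■

### 4.2 The number of breakpoints

**Theorem 13** *If the cost array is affine in $t$ and bitonic Monge throughout the parameter interval, then $f$ has at most $(n+1)m^2$ breakpoints. For matching it has at most $n(m-n)$.*

**Proof:** The values $S_j-D_i$ cut $[0,W)$ into at most $(m-1)(n+1)+1$ intervals, and inside each of them $\psi_k$ does not depend on $k$. By Lemma 12, each interval contributes a positive multiple of a minimum of $m$ affine functions. Such a minimum has at most $m-1$ breakpoints.

For matching, the intervals are $(r,r+1)$ for the integers $0\le r<m-n$. On such an interval, $w_j(j-k)=-H$ for $j\le r$ and $w_j(j-k)=H$ for $j>r+n$. Thus only the $n+1$ indices $c=r+1,\dots,r+n+1$ can attain the minimum. ■

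The contributions are concave, so every breakpoint of a contribution is a breakpoint of $f$. We use this to show that the bounds are tight.

**Theorem 14** *The bound $n(m-n)$ is attained for all $n\le m$. For every $q\ge2$, there is an affine bitonic Monge family with $n=m=3q$ whose transportation problem has at least $q^3$ breakpoints.*

**Proof:** For matching we use a least-squares instance, as in [Rot10]. Let $a[i,j]=(i(m+1)+t-j)^2-t^2$, on a sufficiently long parameter interval. For $k\in(r,r+1)$, the relevant increments of $\psi_k$ are $2(t+im-r)-1$, for $1\le i\le n$. They increase with $i$, so the minimizer changes whenever one of them changes sign. This happens at the $n(m-n)$ distinct values $t=r-im+\frac12$.

For transportation, give sources $q+1,\dots,2q-1$ supply one and the other sources supply $2q^2$. Let $W=q^2$, so that $D=S_m-q^2$. Lemma 12 evaluates $w_j$ only on $U_j=[S_j-q^2,S_j]$. The intervals $U_q,\dots,U_{2q-1}$ lie in $U=[S_q-q^2,S_q+q)$. The other $2q-1$ intervals are disjoint from $U$ and from one another.

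Choose the demands so that $U$ consists of $q+1$ rows of length $q$, and each of the other intervals $U_j$ lies in a row of its own. This gives $3q$ rows. The rows of $U$ *belong* to all of $q,\dots,2q-1$. Each other row belongs to the index $j$ whose interval it contains.

Let $t\in[0,2q+2]$ and $\lambda_r=r^2-2rt$. On the rows that belong to $j$, set
$$w_j(y)=\begin{cases}
\lambda_{2j+2}-\lambda_{2j}&j<q,\\
q^{-2}\lfloor(y-S_q+q^2)/q\rfloor&q\le j<2q,\\
\lambda_3-\lambda_{2q}&j=2q,\\
\lambda_{2c+3}-\lambda_{2c+1}&j=2q+c,\ 1\le c<q.
\end{cases}$$
Let $w_j$ be a large negative constant on earlier rows and a large positive constant on later rows. Together with $a[i,m]=0$, this defines the array.

Each $w_j$ is non-decreasing, so the array is Monge. In each row, the sequence $w_1,\dots,w_{m-1}$ consists of non-negative terms, then at most one term of arbitrary sign, and then negative terms. So the array is bitonic.

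Let $\theta=\lfloor q^2-k\rfloor/q^2$. By the identity $\sum_{r=0}^{q-1}\lfloor(x+r)/q\rfloor=\lfloor x\rfloor$, the terms $w_j(S_j-k)$ with $q\le j<2q$ sum to $\theta$. Hence, for $1\le c\le q$,
$$\psi_k(c)+\lambda_2=\lambda_{2c},\qquad
\psi_k(q+c)+\lambda_2\ge\lambda_{2q},\qquad
\psi_k(2q+c)+\lambda_2=\lambda_{2c+1}+\theta .$$
Since $\lambda_r=(t-r)^2-t^2$, for $0\le\theta<1$ the minimum has a breakpoint at $t=2c+(1+\theta)/2$ for each $1\le c\le q$. Each of the $q^2$ values $\theta=0,1/q^2,\dots,1-1/q^2$ is taken on an interval of values of $k$ of length one. This gives $q^3$ distinct breakpoints. ■

## References

[ABKKS95] A. Aggarwal, A. Bar-Noy, S. Khuller, D. Kravets and B. Schieber. Efficient minimum cost matching and transportation using the quadrangle inequality. *Journal of Algorithms*, 19: 116–143, 1995.

[Buk26] G. Buklei. Transitions in optimal matchings with concave costs on the line. arXiv:2611.37875, 2026.

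[Car83] P.J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming.* Ph.D. thesis, University of Michigan, 1983.

[FS94] D. Fernández-Baca and G. Slutzki. Parametric problems on graphs of bounded tree-width. *Journal of Algorithms*, 16: 408–430, 1994.

[GR19] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *Proceedings of the 60th IEEE Symposium on Foundations of Computer Science*, 2019.

[Gus80] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization.* Ph.D. thesis, University of California, Berkeley, 1980.

[Hof63] A.J. Hoffman. On simple linear programming problems. In *Convexity*, Proceedings of Symposia in Pure Mathematics, volume 7, pages 317–327. American Mathematical Society, 1963.

[HQ03] D.S. Hochbaum and M. Queyranne. Minimizing a convex cost closure set. *SIAM Journal on Discrete Mathematics*, 16: 192–207, 2003.

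[MS01] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63: 253–267, 2001.

[Rot10] G. Rote. Partial least-squares point matching under translations. In *Proceedings of the 26th European Workshop on Computational Geometry*, 2010.

[Ruh88] G. Ruhe. Complexity results for multicriterial and parametric network flows using a pathological graph of Zadeh. *Zeitschrift für Operations Research*, 32: 9–27, 1988.

[Zad73] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5: 255–266, 1973.
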